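# Asymptotic Stability of Quasi Maximum Likelihood Blind Deconvolution Using Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the asymptotic stability criterion of Bronstein, Bronstein, Zibulevsky and Zeevi for noiseless quasi maximum likelihood blind deconvolution of zero-mean i.i.d. images. Jensen's inequality replaces the log-determinant by the logarithm of the kernel norm, and the criterion then follows from one Taylor expansion in two real variables. No Hessian matrix is constructed or diagonalized. We use a smoothness and growth assumption that covers the smoothed absolute value for all sources of finite variance. The criterion is the original one for convex nonlinearities, and corrects a missing sign condition for the others. In addition, we show that the neighbourhood of stability does not shrink as the restoration kernel grows.

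## 1 Introduction

In *blind deconvolution* (BD), an image has to be recovered from its convolution with an unknown kernel. The source distribution is usually unknown as well, so the *quasi maximum likelihood* (quasi ML) approach writes the likelihood with a convenient function $\varphi$ in place of the true minus-log density. One must then ask for which sources the exact restoration kernel remains a local minimizer.

The answer is Proposition 4 of Bronstein, Bronstein, Zibulevsky and Zeevi [3], which we take as the main theorem of that work. Our purpose is to give it a simpler proof.

### 1.1 Problem formulation

Pixels are indexed by $k\in\mathbb Z^2$. The source $S$ is i.i.d. with zero mean and finite variance $\sigma^2$. The observation is $X=W*S$, where $W$ is summable and has a summable inverse. For a real kernel $G$ we write $\hat G(\omega)=\sum_k G_ke^{-ik\cdot\omega}$ and $\|G\|^2=\sum_kG_k^2$. The mean over $\omega\in[-\pi,\pi]^2$ is denoted by $\langle\cdot\rangle$, the unit impulse at $k$ by $\delta^k$, and $\delta=\delta^0$.

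On a square $\Lambda$ of pixels, the quasi ML estimator minimizes

$$L(H;X)=-\langle\log|\hat H|\rangle+\frac1{|\Lambda|}\sum_{k\in\Lambda}\varphi\big((H*X)_k\big).\tag{1}$$

The exact restoration kernel is $H^*=cW^{-1}$. As in [3], the scaling factor $c$ is assumed to satisfy the first of the following relations, and the others define the parameters of the problem:

$$\mathbb E\,\varphi'(cS)\,cS=1,\qquad \alpha=\mathbb E\,\varphi''(cS)S^2,\qquad\gamma=\mathbb E\,\varphi''(cS),\qquad\sigma'^2=c^2\sigma^2.\tag{2}$$

(Here $\alpha$ is that of [3, Section 4.1].) We abbreviate $Z=cS$ and $\kappa=\gamma\sigma'^2$.

Substituting $H=G*H^*$ in (1) gives $L(H;X)=L(G;Z)-\langle\log|\hat H^*|\rangle$, and the last term is a constant. As in [3], we therefore work with $G$, supported on a window $\Omega=[-M,M]\times[-N,N]$ of more than one pixel. By the ergodic theorem, as $\Lambda$ grows, $L(G;Z)$ tends in probability to

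$$L_\infty(G)=-\langle\log|\hat G|\rangle+\mathbb E\,\varphi\big((G*Z)_0\big),\tag{3}$$

provided that the expectation exists. The estimator is *asymptotically stable* if $\delta$ is a local minimizer of $L_\infty$, and *asymptotically unstable* otherwise.

The criterion stated in [3] is that $\kappa^2>1$ and $\alpha c^2>-1$ imply stability, while $\kappa^2<1$ or $\alpha c^2<-1$ implies instability. Two points need care.

- The criterion should involve $\kappa$ in place of $\kappa^2$. This makes no difference when $\gamma\ge0$, in particular for convex $\varphi$. For $\kappa<-1$ the printed stability assertion is false (Section 4.2).
- The proof in [3] checks the limits of the gradient and the Hessian. Deducing local minimality from them requires some regularity, which is left implicit there and cannot be omitted altogether (Section 4.3). We state a sufficient assumption in Section 2.1. The facts about the gradient and the Hessian are proved without it in Section 3.1.

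### 1.2 Previous work

Two lines of work are relevant. The first studies the likelihood through its Hessian. In source separation, the Hessian splits into $2\times2$ blocks, whose definiteness gives the stability conditions [1, 5]; a recent rigorous account of stability in that setting is [9, Theorem 7.20]. In BD, the blocks couple the coefficients $G_k$ and $G_{-k}$. The proof in [3] differentiates both terms of (1) twice, finds the limit of every entry, and examines these blocks. See [2, 4] for time signals.

The second line normalizes the output energy and uses no determinant [8, 12]. For such one-unit contrasts, Hyvärinen and Oja [11] showed that the sign of $\mathbb E[\varphi''(s)-s\varphi'(s)]$ decides whether a source $s$ of unit variance is a local minimizer or a local maximizer; see also [13].

We reduce the first problem to the second, and the ingredients are known. The expansion in Step 2 below is that of [11], with the scale left free. The term $D$ that we discard is a logarithmic spectral flatness measure [10]. Splitting it off is analogous to Cardoso's decomposition of dependence into correlation and non-Gaussianity [6]. What we have not found elsewhere is the use of this splitting to obtain both halves of the stability criterion: $D$ is nonnegative, and it is negligible in the only two directions needed to exhibit instability.

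Section 2 contains the complete proof. Two extensions are derived in Section 3, and examples are given in Section 4.

## 2 Asymptotic stability

### 2.1 Assumptions on $\varphi(\cdot)$

It is convenient to impose smoothness on the averaged function

$$f(u,v)=\mathbb E\,\varphi(uZ_0+v).$$

**Assumption (R).** *For some $p\ge2$, $\mathbb E|S_0|^p<\infty$ and $|\varphi(t)|\le C(1+|t|^p)$. The function $f$ is twice continuously differentiable near $(1,0)$.*

Here and below, $C$ denotes a constant that may change from line to line. Under (R), the relations (2) are understood as

$$f_u(1,0)=1,\qquad f_{uu}(1,0)=\alpha c^2,\qquad f_{vv}(1,0)=\gamma.\tag{4}$$

Suppose that $\varphi\in C^2$, $|\varphi''(t)|\le C(1+|t|^{p-2})$ and $\mathbb E|S_0|^p<\infty$. Differentiation under the expectation then gives (R) and shows that (4) is the same as (2). With $p=2$, this covers the smoothed absolute value $|t|-\lambda\log(1+|t|/\lambda)$ of [3] for every source of finite variance. The form (4) also admits non-smooth $\varphi$ (Section 4.1).

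### 2.2 Stability conditions

**Proposition 1** *In the setting of Section 1.1, assume (R) and (4).*

1. *If $\gamma\sigma'^2>1$ and $\alpha c^2>-1$, the quasi ML estimator is asymptotically stable, and the local minimum is strict.*
2. *If $\gamma\sigma'^2<1$ or $\alpha c^2<-1$, it is asymptotically unstable.*

**Proof:** Write $G=(1+a)\delta+B$ with $B_0=0$, and put $b=\|B\|$ and $r^2=a^2+b^2=\|G-\delta\|^2$. Split $L_\infty=D+F$, where

$$D(G)=\log\|G\|-\langle\log|\hat G|\rangle,\qquad F(G)=\mathbb E\,\varphi\big((G*Z)_0\big)-\log\|G\|.$$

*Step 1: the term $D$.* By Jensen's inequality and Parseval's identity, $\langle\log|\hat G|^2\rangle\le\log\langle|\hat G|^2\rangle=\log\|G\|^2$. Hence $D\ge0$. Consider the two lines

$$\text{(i)}\quad G=(1+t)\delta,\qquad\qquad\text{(ii)}\quad G=\delta+t(\delta^k-\delta^{-k}),$$

where $k\in\Omega\setminus\{0\}$ is fixed. On (i), $D=0$. On (ii), $|\hat G|^2=1+x$ with $x=4t^2\sin^2(k\cdot\omega)$, so

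$$2D=\log(1+\langle x\rangle)-\langle\log(1+x)\rangle=O(t^4).$$

*Step 2: the term $F$.* We have $(G*Z)_0=(1+a)Z_0+V$, where $V=\sum_{k\ne0}B_kZ_{-k}$ is independent of $Z_0$, with $\mathbb EV=0$ and $\mathbb EV^2=\sigma'^2b^2$. Thus $\mathbb E\,\varphi((G*Z)_0)=\mathbb Ef(1+a,V)$. By Taylor's formula and (4),

$$f(1+a,v)=f(1,0)+a+\tfrac12\alpha c^2a^2+\tfrac12\gamma v^2+\big(f_v+af_{uv}\big)v+(a^2+v^2)\,\varepsilon(a,v),\tag{5}$$

where $f_v,f_{uv}$ are taken at $(1,0)$ and $\varepsilon(a,v)\to\varepsilon(0,0)=0$ at the origin. For $|a|\le1$, (R) gives $|f(1+a,v)|\le C(1+|v|^p)$, and hence $|\varepsilon(a,v)|\le C(1+|v|^{p-2})$.

Put $v=V$ in (5) and take expectations. The term linear in $V$ vanishes. For the remainder, let $T^2=\sum_{k\in\Omega}Z_k^2$, so that $|V|\le rT$. Then $r^{-2}(a^2+V^2)|\varepsilon(a,V)|$ tends to zero pointwise as $r\to0$. For $r\le1$ it is bounded by the integrable variable $C(1+T^2)(1+T^{p-2})$. By dominated convergence,

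$$\mathbb Ef(1+a,V)=f(1,0)+a+\tfrac12\alpha c^2a^2+\tfrac12\kappa b^2+o(r^2).$$

Subtracting $\log\|G\|=\frac12\log(1+2a+r^2)=a-\frac12a^2+\frac12b^2+O(r^3)$, we obtain

$$L_\infty(G)-L_\infty(\delta)=\tfrac12(\alpha c^2+1)\,a^2+\tfrac12(\kappa-1)\,b^2+D(G)+o(r^2).\tag{6}$$

*Step 3: conclusion.* If both coefficients in (6) are positive, then $D\ge0$ makes (6) positive for all small $r>0$. If $\alpha c^2<-1$, then (6) is negative for small $t\ne0$ on line (i), where $b=D=0$. If $\kappa<1$, it is negative for small $t\neq0$ on line (ii), where $a=0$, $b^2=2t^2$ and $D=O(t^4)$. ∎

The mean $\langle\cdot\rangle$ entered only through Jensen's inequality and Parseval's identity. The same proof therefore applies to the FFT version of (1) used in [3], in which $\langle\cdot\rangle$ is the average over an $M_F\times N_F$ frequency grid, whenever $M_F>2M$ and $N_F>2N$.

## 3 Extensions

### 3.1 Limiting gradient and Hessian

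The conditions that are actually checked in [3] need no growth assumption, and they follow from the same splitting.

**Proposition 2** *In place of (R), assume that $\varphi\in C^2$, that $\mathbb E|\varphi'(Z_0)|<\infty$, and that (2) holds with absolutely convergent expectations. Then the gradient of $L(\cdot\,;Z)$ at $\delta$ tends to zero in probability, and the Hessian at $\delta$ has a limit in probability. This limit is positive definite if $\kappa>1$ and $\alpha c^2>-1$. It has a negative eigenvalue if $\kappa<1$ or $\alpha c^2<-1$.*

**Proof:** Let $G=\delta+t(a\delta+B)$, with $B$, $b$ and $V$ as above, and differentiate at $t=0$. By the ergodic theorem and independence, the first two derivatives of the sample average in (1) tend to

$$\mathbb E\,\varphi'(Z_0)(aZ_0+V)=a,\qquad\mathbb E\,\varphi''(Z_0)(aZ_0+V)^2=\alpha c^2a^2+\kappa b^2.$$

The first two derivatives of $\log\|G\|$ are $a$ and $b^2-a^2$. The function $D$ is smooth near $\delta$. By Step 1, its first derivative vanishes, and its second derivative is nonnegative and equals zero on lines (i) and (ii).

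Hence the limiting gradient is zero, and the limiting Hessian form is at least $(\alpha c^2+1)a^2+(\kappa-1)b^2$, with equality on these two lines. ∎

### 3.2 Restoration kernels of arbitrary size

Formula (3) makes sense for every summable $G$, if the value $+\infty$ is allowed. On this class, $L_\infty$ has no Taylor expansion in the norm $\|\cdot\|$. Indeed, every ball around $\delta$ contains summable kernels whose Fourier transform vanishes on an open set, and there $L_\infty=+\infty$. The inequality $D\ge0$ is unaffected by this.

**Proposition 3** *Assume (R) and (4), and let $0<\mu<\min(\alpha c^2+1,\ \kappa-1)$. There is $r_0>0$ such that every summable kernel $G$ with $\|G-\delta\|\le r_0$ satisfies*

$$L_\infty(G)-L_\infty(\delta)\ge\tfrac{\mu}{2}\,\|G-\delta\|^2.$$

**Proof:** In the derivation of (6), the window was used only to show that the remainder of (5) has expectation $o(r^2)$. Appendix A proves this uniformly over all summable $B$. The claim follows from (6) and $D\ge0$. ∎

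For $H=G*H^*$ we have $\|G-\delta\|\le|c|^{-1}\|H-H^*\|\sum_k|W_k|$. Thus, under the conditions of Proposition 3, $H^*$ is a strict local minimizer in any family of summable restoration kernels that contains it.

## 4 Examples

### 4.1 The absolute value

Let $\varphi(t)=|t|$, and let the source have a density $p_S$ that is continuous near zero. For $u>0$ we have $f(u,v)=u\,g(v/u)$, where $g(v)=\mathbb E|Z_0+v|$. Near zero, $g''(v)=2p_Z(-v)$, so (R) holds with $p=2$. Relations (4) hold with

$$c=\frac1{\mathbb E|S_0|},\qquad\alpha=0,\qquad\kappa=\frac{2p_S(0)\,\sigma^2}{\mathbb E|S_0|}.$$

The estimator is stable for a Laplacian source ($\kappa=2$) and unstable for a uniform one ($\kappa=2/3$).

### 4.2 The sign of $\gamma$

Let $S_0$ take the values $0,1,-1$ with probabilities $\frac34,\frac18,\frac18$, and let

$$\varphi(t)=2t^2+\frac{24}{\pi^2}\cos\pi t.$$

Then (R) holds and $c=1$ satisfies (2). From $\varphi''(0)=-20$ and $\varphi''(\pm1)=28$ we get $\kappa=-2$ and $\alpha=7$. The printed conditions $\kappa^2>1$ and $\alpha c^2>-1$ hold, yet the estimator is unstable by Proposition 1.

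### 4.3 The need for a growth condition

Let $P(S_0=j)$ be proportional to $e^{-j^2}$ for $j\in\mathbb Z$, and let

$$\varphi(t)=\frac{t^2}{2\sigma^2}+\sin^2\pi t-e^{t^4}\sin^4\pi t.$$

At the integers, $\varphi'(j)=j/\sigma^2$ and $\varphi''(j)=\sigma^{-2}+2\pi^2$. All the moments required in [3] are therefore finite, $c=1$ satisfies (2), and $\kappa=\alpha=1+2\pi^2\sigma^2>1$.

However, for non-integer $u$ the sequence $\sin\pi uj$ does not tend to zero, so $\mathbb E\,\varphi(uS_0)=-\infty$. Hence $\delta$ is not a local minimizer of $L_\infty$. The moment conditions alone give Proposition 2, but not Proposition 1.

## 5 Conclusion

We have derived the stability criterion for quasi ML deconvolution, under assumption (R), from Jensen's inequality and a single expansion in two variables. The two conditions appear as the coefficients of the scale error $a^2$ and of the interference energy $b^2$ in (6). The derivatives of the log-determinant, the entrywise structure of the Hessian and the analysis of its $2\times2$ blocks are not needed. Since Jensen's inequality is global, the same argument gives a neighbourhood of stability that is independent of the kernel size. As in [3], the boundary cases in which neither part of Proposition 1 applies are left undecided.

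## A Uniform bound on the remainder

This appendix is used only in Proposition 3. The Marcinkiewicz–Zygmund inequality [7, Section 10.3] states that, for $q\ge2$ and finitely many independent zero-mean variables $\xi_k$,

$$\mathbb E\Big|\sum_k\xi_k\Big|^q\le C_q\,\mathbb E\Big(\sum_k\xi_k^2\Big)^{q/2}.$$

Let $Y_k$ be i.i.d. with zero mean and finite $q$-th moment. Convexity, with weights $B_k^2/b^2$, gives

$$\mathbb E\Big|\sum_kB_kY_{-k}\Big|^q\le C_q\,b^q\,\mathbb E|Y_0|^q.\tag{7}$$

This extends to summable $B$, because the series converges in $L^q$.

Fix $\theta>0$, and choose $\eta\in(0,1]$ such that $|\varepsilon(a,v)|\le\theta$ for $|a|,|v|\le\eta$. By the growth bound on $\varepsilon$, for $|a|\le\eta$ and all $v$,

$$(a^2+v^2)\,|\varepsilon(a,v)|\le\theta(a^2+v^2)+C_\eta|v|^p\,\mathbf 1_{|v|>\eta}.$$

At $v=V$, the first term has expectation at most $\theta(1+\sigma'^2)r^2$. Since $\theta$ is arbitrary, it remains to show that $\mathbb E|V|^p\mathbf 1_{|V|>\eta}=o(b^2)$ for each fixed $\eta$.

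Write $Z_k=Z_k'+Z_k''$, where $Z'_k$ is $Z_k\mathbf 1_{|Z_k|\le K}$ minus its mean. Both parts have zero mean, $|Z'_k|\le2K$, and $\mathbb E|Z''_0|^p\to0$ as $K\to\infty$. Let $V=V'+V''$ be the corresponding decomposition. One of $|V'|,|V''|$ is at least $|V|/2$, so

$$|V|^p\,\mathbf 1_{|V|>\eta}\le2^p|V''|^p+2^{p+1}\eta^{-1}|V'|^{p+1}.$$

By (7) with $q=p$ and $q=p+1$, for $0<b\le1$,

$$b^{-2}\,\mathbb E|V|^p\mathbf 1_{|V|>\eta}\le2^pC_p\,\mathbb E|Z_0''|^p+(4K)^{p+1}C_{p+1}\,\eta^{-1}\,b.$$

Letting first $b\to0$ and then $K\to\infty$ completes the proof. ∎
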